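# The Price of Groundedness: Lower Bounds from Postulates for Active Integrity Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Active integrity constraints tell a database both what must hold and which updates may restore it. Their classical semantics all have defects: founded repairs can be circular, justified repairs depend on how rules are written, and well-founded repairs do not respect stratification. Grounded repairs avoid these defects, but deciding their existence is $\Sigma^P_2$-complete.

We show that no better definition removes this cost. Suppose that a semantics depends only on the actions the rules recommend, respects stratification, leaves consistent databases unchanged, and accepts the obvious repairs of a single constraint. Then existence of repairs is $\Sigma^P_2$-hard under randomized reductions, even in data complexity. Two further postulates, monotonicity and unanimity, single out grounded repairs.

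We also determine what a monotonic semantics can gain by giving up the postulate on consistent databases. Under the Exponential Time Hypothesis, if its repairs can be checked in polynomial time, then it is at least as permissive as one member of an explicit tractable hierarchy. Finally, we prove an analogous impossibility result for operator-based semantics of logic programs, assuming that the polynomial hierarchy does not collapse.

**Keywords:** active integrity constraints, grounded fixpoints, postulates, lower bounds

## 1 Introduction

A set of rules induces an operator, and a semantics for the rules selects some of its fixpoints. The difficulty lies in discarding the fixpoints that only support themselves. One would like to do this by looking at the operator alone, module by module, and with a test that is cheap to run.

Active integrity constraints (AICs) [16] show how hard it is to have all of this at once. Founded repairs [9] allow circular support. Justified repairs [10] exclude it, but may disappear when a rule is split into cases. Well-founded repairs [13] cannot be computed stratum by stratum [11]. Cruz-Filipe [12] solved these three problems by introducing grounded repairs, based on the grounded fixpoints of [6], and argued through examples that they are the right notion. Their existence problem is $\Sigma^P_2$-complete, whereas for normal AICs the weak versions of the three older notions are in NP. This leaves two questions. Is there a cheaper semantics without these defects? And in what sense are grounded repairs canonical?

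In this paper we answer both by reasoning about *all* semantics that satisfy given postulates. Our main result, Theorem 8, uses four of them: Extensionality, Stratification, Inertia and Choice. One randomized reduction shows that every semantics with these properties is $\Sigma^P_2$-hard, already for a fixed set of first-order constraints. None is therefore in NP, unless the polynomial hierarchy collapses. Justified, well-founded and founded weak repairs each violate exactly one of the four postulates, and a different one in each case. Thus each of them needs its defect, or another one, in order to be in NP.

Adding Monotonicity and Unanimity leaves grounded repairs as the only possibility (Theorem 6). If we keep Monotonicity and drop Inertia, we obtain a trade-off between cost and circularity that is tight in the number of evaluations of the operator. Under the Exponential Time Hypothesis, it extends to running time, up to a constant factor in the exponent (Theorem 11). The argument behind our main result also applies to every semantics of logic programs that depends only on the consequence operator and extends the perfect model semantics (Theorem 14). All databases, sets of constraints and programs in this paper are finite.

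**Related work.** The lower bounds we know of in this area concern one semantics at a time. They include those for founded and justified repairs [10], grounded fixpoints [6] and grounded repairs [12]. Bogaerts and Cruz-Filipe derived further semantics for AICs from approximation fixpoint theory [4] and studied their stratification [5]. Bienvenu and Bourgaux [3] related AICs to prioritized databases and analyzed data complexity. They also observed that a repair is grounded iff it is minimal for the rules that offer its actions, which underlies one inclusion in Theorem 6.

In logic programming, Schlipf [22] proposed invariance under reasoning by cases as a design goal, and defined semantics that meet it. The work closest to ours is that of Denecker, Marek and Truszczyński [14]. Their ultimate semantics depend only on the operator, and they prove that existence of ultimate stable models is $\Sigma^P_2$-complete. Such a result does not exclude a different and cheaper operator-based semantics. Postulates have been used to characterize semantics of logic programs, for instance in [8], but we are not aware of an earlier lower bound that follows from postulates like ours alone.

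Several of our tools are borrowed. Stratification is the splitting property of [19, 11], and Monotonicity is modeled on Maskin's condition in social choice [20]. The main reduction combines saturation [15] with the isolation lemma of Valiant and Vazirani [23]. The trade-off uses Reed–Solomon codes as in information dispersal [21], and in the spirit of code-based reductions in parameterized complexity [18].

## 2 Preliminaries

This section fixes notation and presents the known kinds of repair in a common form.

**Active integrity constraints.** Let $\mathit{At}$ be a countably infinite set of atoms. A *database* is a finite subset of $\mathit{At}$, read as a truth assignment. The *actions* $+a$ and $-a$ insert and delete the atom $a$. We write $\alpha^D$ for the action opposite to $\alpha$, and $\mathsf{lit}(\alpha)$ for the literal that $\alpha$ makes true. For a set $X$ of atoms, $+X=\{+a\mid a\in X\}$.

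A *normal AIC* is a rule $B\supset\alpha$. Its body $B$ is a finite consistent set of literals containing $\mathsf{lit}(\alpha^D)$, and its head is $\alpha$. Until § 6 all AICs are normal. When we give rules by a scheme, instances with inconsistent bodies are discarded. For a finite set $\eta$ of AICs, $\mathsf{head}(\eta)$ is the set of its heads, and $\eta|M$ is the set of its rules with head in $M$.

The actions that $\eta$ *recommends* in a database $D$ are
$$R_\eta(D)=\{\alpha\mid (B\supset\alpha)\in\eta,\ D\models B\}.$$
Each of them changes $D$. The operator of [12] updates a set of actions with these recommendations, so it carries the same information as $R_\eta$. We write $D\models\eta$ if $R_\eta(D)=\emptyset$.

Let $U$ be a finite set of actions that all change $DB$, and let $U(DB)$ be the result of executing them. Then $U$ is a *weak repair* for $\langle DB,\eta\rangle$ if $U(DB)\models\eta$, and a *repair* if it is also inclusion-minimal.

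**Kinds of repair.** Given a weak repair $U$, the *support* of $M\subseteq U$ is
$$\mathsf{supp}(M)=M\cap R_\eta\big((U\setminus M)(DB)\big).$$
It consists of the actions of $M$ that are recommended when exactly $M$ remains to be done. We write $\mathsf{supp}_\eta$ if $\eta$ needs to be specified.

**Definition 1.** Let $M$ range over the non-empty subsets of a weak repair $U$, and let $k\ge1$. Then $U$ is:

- *founded* if $\mathsf{supp}(M)\ne\emptyset$ whenever $|M|=1$;
- *grounded* if $\mathsf{supp}(M)\ne\emptyset$ for all $M$;
- *well-founded* if, for some linear order on $U$, $\min M\in\mathsf{supp}(M)$ whenever $M$ is a final segment;
- *$k$-ordered* if, for some linear order on $U$, $\min M\in\mathsf{supp}(M)$ whenever $|M|\le k$;
- *ordered* if, for some linear order on $U$, $\min M\in\mathsf{supp}(M)$ for all $M$;
- *justified* if, for some linear order on $U$, each $\alpha\in U$ is the head of a rule of $\eta$ whose body holds in $V(DB)$ for all $V$ with $\{\beta\mid\beta<\alpha\}\subseteq V\subseteq U\setminus\{\alpha\}$.

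The first three clauses are the characterizations given in [12]. The last is the definition of [10] for normal AICs, with the actions of the least closed set listed in the order in which they are generated. Ordered repairs adapt the ultimate stable fixpoints of [14]. They are grounded, and grounded weak repairs are automatically minimal.

**Stratification.** We write $\eta_1\prec\eta_2$ if no atom of $\mathsf{head}(\eta_2)$ occurs in $\eta_1$. This includes the case of independent sets.

**Complexity.** A *randomized reduction* is a probabilistic polynomial-time map that always sends positive instances to positive instances, and sends each negative instance to a negative one with probability at least $3/4$. If a coNP-hard problem reduces in this way to a problem in NP, then $\mathrm{coNP}\subseteq\mathrm{AM}$, and the polynomial hierarchy collapses to its second level [7]. The *Exponential Time Hypothesis* (ETH) [17] states that, for some $\delta>0$, satisfiability of 3-CNFs with $m$ variables cannot be decided in time $O(2^{\delta m})$.

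## 3 Repairs from Postulates

In this section we turn the criteria that have been used to compare notions of repair into postulates, and identify the semantics that satisfies them all.

**Definition 2.** A *semantics* $\mathcal S$ assigns to each pair $\langle DB,\eta\rangle$ a set $\mathcal S(DB,\eta)$ of weak repairs contained in $\mathsf{head}(\eta)$, and commutes with permutations of $\mathit{At}$. The members of $\mathcal S(DB,\eta)$ are *accepted*. The *existence problem* asks whether $\mathcal S(DB,\eta)\neq\emptyset$, and the *checking problem* asks whether a given $U$ is accepted.

We do not assume that $\mathcal S$ is computable, or that accepted repairs are minimal.

**Definition 3.** We consider the following postulates.

- **Extensionality.** If $R_\eta(D)=R_{\eta'}(D)$ for every $D$ that differs from $DB$ only on atoms of $\mathsf{head}(\eta\cup\eta')$, then $\mathcal S(DB,\eta)=\mathcal S(DB,\eta')$.
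- **Stratification.** If $\eta_1\prec\eta_2$, then
$$\mathcal S(DB,\eta_1\cup\eta_2)=\{U_1\cup U_2\mid U_1\in\mathcal S(DB,\eta_1),\ U_2\in\mathcal S(U_1(DB),\eta_2)\}.$$
- **Inertia.** If $DB\models\eta$, then $\mathcal S(DB,\eta)=\{\emptyset\}$.
- **Choice.** If $B$ consists of one or two literals true in $DB$, and $\eta=\{B\supset\alpha\mid\mathsf{lit}(\alpha^D)\in B\}$, then $\{\alpha\}\in\mathcal S(DB,\eta)$ for each $\alpha\in\mathsf{head}(\eta)$.
- **Monotonicity.** If $U\in\mathcal S(DB,\eta)$, $\eta|U\subseteq\eta'$ and $U(DB)\models\eta'$, then $U\in\mathcal S(DB,\eta')$.
- **Unanimity.** If $\mathsf{head}(\eta)$ is a repair for $\langle DB,\eta\rangle$, then it is accepted.

A semantics is *admissible* if it satisfies the first four.

Extensionality says that only the operator matters, on the atoms that can change. It lets us replace $B\supset\alpha$ by the two cases $B,p\supset\alpha$ and $B,\neg p\supset\alpha$, or delete a rule that requires a false literal whose atom occurs in no head. Inertia is a very weak ban on circularity, since it only concerns databases that need no repair. Choice rules out semantics that refuse to act.

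Monotonicity says that an accepted repair stays accepted as long as it restores consistency and keeps every rule in its favor. Unanimity applies when all the actions on offer can be executed together, and all are needed.

**Lemma 4.** The kinds of weak repair below have the indicated properties.

| | Ext. | Strat. | Inertia | Choice | Mon. | Unan. | Existence in |
|---|---|---|---|---|---|---|---|
| founded | yes | yes | **no** | yes | yes | yes | NP |
| well-founded | yes | **no** | yes | yes | yes | yes | NP |
| justified | **no** | yes | yes | yes | yes | **no** | NP |
| ordered | yes | yes | yes | yes | yes | **no** | $\Sigma^P_2$ |
| grounded | yes | yes | yes | yes | yes | yes | $\Sigma^P_2$ |

The negative entries come from the next example, whose first three parts are variants of examples in [10, 12, 13].

**Example 5.** Let $DB=\emptyset$.

1. The set $\{a,\neg b\supset+b;\ \ \neg a,b\supset+a\}$ is satisfied by $DB$, yet $\{+a,+b\}$ is a founded weak repair.
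2. We have $\{\neg a\supset+a\}\prec\{\neg a,\neg b\supset+b\}$. The weak repair $\{+a,+b\}$ is well-founded for the union, but cannot be obtained stratum by stratum.
3. The repair $\{+a,+b\}$ is justified for $\{\neg a\supset+a;\ \ a,\neg b\supset+b\}$. It is no longer justified once the first rule is split into the cases $b$ and $\neg b$.
4. For $\{b,\neg a\supset+a;\ \ c,\neg b\supset+b;\ \ a,\neg c\supset+c;\ \ \neg a,\neg b,\neg c\supset+a\}$, the repair $\{+a,+b,+c\}$ is grounded. It is not ordered, as none of its actions can come first.

The use of weak repairs matters here. If we add the stratum $\{\neg a,\neg c\supset+c\}$ to part 1, then $\{+a,+b\}$ becomes minimal, although it is not minimal for the lower stratum. So *minimal* founded repairs do not satisfy Stratification, contrary to the statement recalled in [12]. We verify all entries of the table directly.

**Theorem 6.** Let $\mathcal S$ satisfy Extensionality, Stratification and Monotonicity.

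1. If $\mathcal S$ satisfies Inertia, then it accepts only grounded repairs.
2. If $\mathcal S$ satisfies Choice, then it accepts all ordered repairs.
3. If $\mathcal S$ satisfies Inertia and Unanimity, then it accepts exactly the grounded repairs. None of the five postulates in this characterization can be omitted.

Among the admissible monotonic semantics, ordered repairs are thus the least and grounded repairs the greatest.

## 4 The Complexity of Admissible Semantics

Without Monotonicity, the postulates say little about an irreducible cyclic set of rules. A reduction that works for every admissible semantics must therefore use instances whose outcome is forced. Our instances look cyclic, but the relevant ones are equivalent to stratified sets of rules. Finding the stratification amounts to solving a satisfiability problem.

**Hidden stratifications.** Let $\psi$ be a 3-CNF over disjoint sets of atoms $Y$ and $X$, and let $z$ be a new atom. For a clause $C$, let $\overline C$ be the set of complements of its literals. Define $\gamma(\psi,X,z)$ to consist of the rules
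$$\overline C,\neg a\supset+a\quad(C\in\psi,\ a\in X\cup\{z\}),\qquad\qquad z,\neg a\supset+a\quad(a\in X).$$

**Lemma 7.** Let $\mathcal S$ be admissible and $\gamma=\gamma(\psi,X,z)$. Let $D$ be a database disjoint from $X\cup\{z\}$, and let $\psi_D$ be the formula over $X$ obtained by evaluating the atoms of $Y$ in $D$.

1. If $\psi_D$ has no model, then $\mathcal S(D,\gamma)=\{+(X\cup\{z\})\}$.
2. If $\psi_D$ has exactly one model $X^*\subseteq X$, then $\mathcal S(D,\gamma)=\{+X^*\}$.
3. If $\psi_D$ has a model and $\mathcal S$ satisfies Monotonicity, then no member of $\mathcal S(D,\gamma)$ contains $+z$.

The key point is part 2, where the unique model is itself the lower stratum. Isolation allows us to reach this case, and gives our main result. In its second part, a first-order AIC stands for its instances over the constants in the database.

**Theorem 8.** For every admissible semantics, the existence problem is $\Sigma^P_2$-hard under randomized reductions. This holds in each of the following settings:

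1. the database is empty and all bodies have at most four literals;
2. the constraints are a fixed set of twelve first-order AICs, and only the database varies.

Hence the problem is not in NP unless the polynomial hierarchy collapses. If the semantics also satisfies Monotonicity, then hardness holds under deterministic many-one reductions. Neither the reductions nor the twelve AICs depend on the semantics.

It follows that no admissible semantics can be compiled in polynomial time into SAT or into normal answer set programs, unless the hierarchy collapses. Consistent query answering is likewise $\Pi^P_2$-hard, since a fresh atom holds after all accepted repairs iff there are none.

The hypotheses cannot be weakened by dropping a postulate or shortening the bodies.

**Lemma 9.** Any three of the four postulates defining admissibility are satisfied by a semantics whose existence problem is in NP. For bodies with at most three literals, existence of ordered repairs is in NP.

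## 5 Tractable Semantics

A designer who needs efficient checking, and wants to keep Extensionality, Stratification and Choice, has to tolerate some circularity. We now determine how much, for monotonic semantics. We measure cost in two ways: by running time, and by the number of *queries* made by an algorithm that receives $DB$, $U$ and the $n$ atoms of $\eta$, and accesses $\eta$ only by evaluating $R_\eta$.

**Lemma 10.** For each $k\geq1$, the $k$-ordered weak repairs satisfy Extensionality, Stratification, Choice and Monotonicity. They can be checked with $O(n^k)$ queries, and in time $s^{k+O(1)}$ on instances of size $s$.

The level $k=1$ is that of founded weak repairs. The level $k=2$ already rejects the unwanted repairs in parts 1 and 2 of Example 5, and accepts the repair in both versions of part 3. The next theorem shows that rejecting even *one* repair of level $k$ is expensive.

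**Theorem 11.** Let $\mathcal S$ satisfy Extensionality, Stratification, Choice and Monotonicity, and suppose that it rejects some $k$-ordered weak repair.

1. Every checking algorithm for $\mathcal S$, even a non-deterministic one, needs $\Omega(n^{k+1})$ queries for infinitely many $n$.
2. If checking for $\mathcal S$ takes time $O(s^d)$, with $d\ge1$, then unsatisfiability of 3-CNFs with $m$ variables can be decided in time $2^{3dm/(k+1)}m^{O(1)}$. The same implication holds for non-deterministic time.

The implicit constants depend on $\mathcal S$, $k$ and $d$.

The proof replaces each action of the rejected repair by many copies, and plants that repair at a position given by a codeword. Any $k+1$ of the planted actions determine the codeword, so they suffice to test whether it encodes a satisfying assignment.

**Corollary 12.** Assume ETH. If $\mathcal S$ satisfies Extensionality, Stratification, Choice and Monotonicity, and can be checked in time $O(s^d)$ with $d\geq 1$, then it accepts all $k$-ordered weak repairs for some $k=O(d)$.

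**Example 13.** Let $\eta_n=\{a_i,\neg a_j\supset+a_j\mid 1\le i,j\le n,\ i\ne j\}$, which says that $a_1,\dots,a_n$ are equivalent. The empty database satisfies $\eta_n$, and inserting all $n$ atoms is a $k$-ordered weak repair whenever $n>k$. Under ETH, every semantics as in Corollary 12 accepts this entirely circular update for all large $n$.

## 6 General AICs and Logic Programs

A semantics for AICs with several actions per head restricts to one for normal AICs. Theorems 8 and 11 therefore apply whenever their postulates hold for this restriction, however the larger heads are interpreted. Suppose that the restriction satisfies the five postulates of Theorem 6, and that the semantics is invariant under normalization (splitting a rule into one rule per action). Then it coincides with the general grounded repairs of [12], since these are also invariant under normalization [12, § 5].

Hidden stratifications occur outside databases as well. For a finite propositional normal logic program $P$, let $T_P$ be its two-valued immediate consequence operator.

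**Theorem 14.** Let $\Vdash$ be any relation between such programs and atoms satisfying the following conditions:

- if $T_P=T_Q$, then $P\Vdash a$ iff $Q\Vdash a$;
- if $P$ is stratified, then $P\Vdash a$ iff $a$ is in the perfect model of $P$.

If $\Vdash$ is decidable in polynomial time, then $\mathrm{NP}=\mathrm{RP}$. If it is in NP or in coNP, then the polynomial hierarchy collapses.

The ultimate well-founded semantics satisfies both conditions [14]. Standard well-founded entailment is in P, and cautious stable entailment is in coNP. Unless the hierarchy collapses, no operator-based replacement for either of them can keep both its complexity and its behavior on stratified programs.

## 7 Conclusions and Future Work

We have shown that the requirements that led to grounded repairs already account for their complexity. Every admissible semantics is $\Sigma^P_2$-hard under randomized reductions, and grounded repairs are the only admissible semantics that also satisfies Monotonicity and Unanimity. For monotonic semantics without Inertia, the $k$-ordered weak repairs describe what can be achieved with polynomially many queries and, under ETH, in polynomial time.

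We leave two questions open. The first is whether Theorem 8 holds under deterministic reductions without Monotonicity. The second is which semantics for general AICs satisfy analogous postulates when invariance under normalization is not assumed.

## Appendix

We begin with an auxiliary lemma, and then prove the results in the order in which they were stated. For a set $W$ of actions, let $F_W=\{\mathsf{lit}(\alpha^D)\supset\alpha\mid\alpha\in W\}$. We repeatedly use the fact that $U(DB)$ satisfies every rule whose head is in $U$.

**Lemma 15.** Let $\mathcal S$ be a semantics.

1. Assume Stratification and Choice. If $W$ is a finite set of actions that change $DB$, then $\mathcal S(DB,F_W)=\{W\}$.
2. Assume Stratification and Choice. If $DB$ and $DB'$ agree on the atoms of $\eta$, then $\mathcal S(DB,\eta)=\mathcal S(DB',\eta)$.
3. Assume Extensionality and Monotonicity. Let $U\in\mathcal S(DB,\eta)$ be a weak repair for $\langle DB,\eta'\rangle$, with $\mathsf{supp}_\eta(M)\subseteq\mathsf{supp}_{\eta'}(M)$ for all $M\subseteq U$. Then $U\in\mathcal S(DB,\eta')$.
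4. Assume Extensionality, Stratification and Monotonicity. If $U\in\mathcal S(DB,\eta)$ and $M\subseteq U$, then $M\in\mathcal S((U\setminus M)(DB),\eta|M)$.

*Proof.* (1) For $|W|=1$, Choice accepts $W$, and $\emptyset$ is not a weak repair. Larger sets follow by Stratification. Applying Stratification to $\emptyset\prec F_{\{\alpha\}}$ shows that $\mathcal S(DB,\emptyset)$ is non-empty, which settles $W=\emptyset$.

(2) It suffices to treat $DB'=\{\alpha\}(DB)\neq DB$, where the atom of $\alpha$ does not occur in $\eta$. Both $\eta\prec F_{\{\alpha\}}$ and $F_{\{\alpha\}}\prec\eta$ hold. By (1), the set $\mathcal S(DB,\eta\cup F_{\{\alpha\}})$ is therefore equal to both $\{U\cup\{\alpha\}\mid U\in\mathcal S(DB,\eta)\}$ and $\{U\cup\{\alpha\}\mid U\in\mathcal S(DB',\eta)\}$.

(3) By Monotonicity, $U$ is accepted for $\eta|U\cup\eta'|U$. A database that differs from $DB$ only on atoms of $U$ has the form $(U\setminus M)(DB)$. There, both this set of rules and $\eta'|U$ recommend exactly $\mathsf{supp}_{\eta'}(M)$. So $U$ is accepted for $\eta'|U$ by Extensionality, and for $\eta'$ by Monotonicity.

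(4) Let $V=U\setminus M$. By Monotonicity, $U$ is accepted for $F_V\cup\eta|U$. In every database, this set makes the same recommendations as $F_V\cup\eta|M$, so $U$ is accepted for the latter too. Since $F_V\prec\eta|M$, we get $U=U_1\cup U_2$ with $U_1\subseteq V$, $U_2\subseteq M$ and $U_2\in\mathcal S(U_1(DB),\eta|M)$. Necessarily $U_1=V$ and $U_2=M$. ∎

*Proof (Lemma 4).* The negative entries follow from Example 5. For Extensionality, Stratification, Choice and Monotonicity, our arguments also cover $k$-ordered weak repairs.

Choice is immediate. Under the hypothesis of Monotonicity, supports can only grow, and the rules witnessing justification are kept. Extensionality holds for every kind defined through supports, because these definitions only evaluate $R_\eta$ at databases $V(DB)$ with $V\subseteq U\subseteq\mathsf{head}(\eta)$.

A non-empty well-founded, justified, ordered or grounded weak repair $U$ has $\mathsf{supp}(U)\ne\emptyset$, so $DB\not\models\eta$. An empty weak repair is of every kind. This gives Inertia.

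Suppose that $U=\mathsf{head}(\eta)$ is a repair, and let $\emptyset\ne M\subseteq U$. By minimality, some action is recommended in $(U\setminus M)(DB)$. It lies in $U$ and changes that database, so it lies in $M$. Thus $U$ is grounded. It is then founded, and also well-founded: repeatedly take an action from the support of what is left. This gives Unanimity.

For Stratification, let $\eta_1\prec\eta_2$, $U\subseteq\mathsf{head}(\eta_1\cup\eta_2)$ and $U_i=U\cap\mathsf{head}(\eta_i)$. The rules of $\eta_1$ do not mention the atoms of $U_2$. So $U$ is a weak repair for the union iff $U_1$ and $U_2$ are weak repairs for $\langle DB,\eta_1\rangle$ and $\langle U_1(DB),\eta_2\rangle$. The supports in these two instances satisfy
$$\mathsf{supp}(M)\cap U_1=\mathsf{supp}_1(M\cap U_1)\ \ (M\subseteq U),\qquad \mathsf{supp}(M)=\mathsf{supp}_2(M)\ \ (M\subseteq U_2).\tag{$*$}$$
Every $M$ either meets $U_1$ or is contained in $U_2$, so $(*)$ settles the founded and grounded cases. In the ordered and $k$-ordered cases, $(*)$ shows that a witnessing order on $U$ restricts to witnessing orders on $U_1$ and $U_2$. Conversely, two such orders can be concatenated with $U_1$ first. The same constructions, with unchanged witnessing rules, work for justified weak repairs.

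For the upper bounds, guess $U$ and, where needed, the order and the rules. The remaining test is polynomial in the first three rows (justification is checked literal by literal) and in coNP in the last two. ∎

*Proof (Theorem 6).* (1) Let $U$ be accepted and let $M\subseteq U$ have empty support. Then $(U\setminus M)(DB)\models\eta|M$. Lemma 15(4) and Inertia give $M=\emptyset$.

(2) Let $\alpha_1<\dots<\alpha_n$ witness that $U$ is ordered. Let $\chi$ consist of the rules
$$r_i:\quad\mathsf{lit}(\alpha_1),\dots,\mathsf{lit}(\alpha_{i-1}),\mathsf{lit}(\alpha_i^D)\supset\alpha_i .$$
We have $\{r_1,\dots,r_{i-1}\}\prec\{r_i\}$. Over the database $\{\alpha_1,\dots,\alpha_{i-1}\}(DB)$, Extensionality lets us replace $\{r_i\}$ by $F_{\{\alpha_i\}}$. By Lemma 15(1) and induction, $U\in\mathcal S(DB,\chi)$. Since $\mathsf{supp}_\chi(M)=\{\min M\}$ for non-empty $M$, Lemma 15(3) gives $U\in\mathcal S(DB,\eta)$.

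(3) Let $U$ be grounded. Then $\mathsf{head}(\eta|U)=U$, and no proper subset of $U$ is a weak repair for $\langle DB,\eta|U\rangle$. So $U$ is accepted for $\eta|U$ by Unanimity, and for $\eta$ by Monotonicity. The other inclusion is (1).

It remains to give, for each of the five postulates, a different semantics that satisfies the other four. For Inertia, Stratification and Unanimity, take the founded, well-founded and ordered weak repairs, respectively.

*Omitting Extensionality.* We use strongly connected components, in the style of [2]. For a weak repair $U\subseteq\mathsf{head}(\eta)$ and $\alpha,\beta\in U$, draw an edge $\beta\to\alpha$ if the atom of $\beta$ occurs in a rule with head $\alpha$. Accept $U$ if every component has non-empty support.

Grounded repairs are accepted, so Unanimity holds. Stratification follows from $(*)$, as no edge goes from $U_2$ to $U_1$. Next, let $U$ be accepted and let $M$ be a non-empty union of components. Choose a component $C\subseteq M$ that receives no edge from $M\setminus C$. A rule witnessing $\mathsf{supp}(C)\neq\emptyset$ mentions no atom of $M\setminus C$, so it also witnesses $\mathsf{supp}(M)\ne\emptyset$. Taking $M=U$ gives Inertia. Monotonicity follows as well, because adding edges only merges components.

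For $DB=\emptyset$ and $\{\neg a,\neg b\supset+a;\ \ a,\neg b\supset+b\}$, this semantics accepts $\{+a,+b\}$, which is not grounded.

*Omitting Monotonicity.* Call a grounded repair $U$ *contested* if there are $\alpha\in U$ and an action $\beta$, on an atom not changed by $U$, such that
$$\beta\in R_\eta(D)\quad\text{and}\quad\alpha\notin R_\eta(\{\beta\}(D)),\qquad\text{where }D=(U\setminus\{\alpha\})(DB).$$
Accept the uncontested grounded repairs. Extensionality and Inertia are clear. Unanimity holds because $\beta$ would have to lie in $\mathsf{head}(\eta)\setminus U$.

For Stratification, consider such a pair $\alpha,\beta$. A rule recommending $\beta$ in $D$ is disabled by $\alpha$, and a rule recommending $\alpha$ in $D$ is disabled by $\beta$. Each of these rules thus mentions the atom in the head of the other, so they lie in the same stratum. Hence $U$ is contested iff $U_1$ or $U_2$ is contested in its own instance.

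This semantics rejects the grounded repair $\{+a\}$ for $DB=\emptyset$ and $\{\neg a,\neg b\supset+a;\ \ \neg a,\neg b\supset+b\}$. ∎

*Proof (Lemma 7).* Put $A=X\cup\{z\}$, and consider a database $D\cup Z$ with $Z\subseteq A$. If $z\notin Z$ and $Z\models\psi_D$, then $\gamma$ recommends nothing. Otherwise $z$ is true or some clause is false, and $\gamma$ recommends exactly $+(A\setminus Z)$.

(1) The first case never occurs, so $\gamma$ and $F_{+A}$ make the same recommendations on these databases. Apply Extensionality and Lemma 15(1).

(2) The first case occurs only for $Z=X^*$. In particular, for $a\in X^*$, the action $+a$ is recommended whenever $a\notin Z$. By Extensionality we may replace $\gamma$ by $F_{+X^*}\cup\gamma'$, where $\gamma'$ consists of the rules of $\gamma$ with heads outside $+X^*$. Now $F_{+X^*}\prec\gamma'$. The lower stratum has $+X^*$ as its only accepted repair, and $D\cup X^*\models\gamma'$. By Inertia, the upper stratum contributes exactly $\emptyset$.

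(3) An accepted repair containing $+z$ must be $+A$. If $Z\subseteq X$ is a model of $\psi_D$, then $+(A\setminus Z)$ is non-empty and has empty support. This contradicts Theorem 6(1). ∎

*Proof (Theorem 8).* Deciding $\Phi=\exists Y\forall X\,\neg\varphi$, for a 3-CNF $\varphi$, is $\Sigma^P_2$-complete [24]. Let $n=|X|\geq1$.

*Isolation.* We use the following form of the lemma of [23] (see [1, § 17.4]). One can sample in polynomial time a circuit $h$ with $n$ inputs such that, for every non-empty $E\subseteq\{0,1\}^n$, exactly one element of $E$ satisfies $h$ with probability at least $1/(8n)$.

Sample $t=8n(|Y|+2)$ independent circuits $h_1,\dots,h_t$. Write $\varphi\wedge h_j$ as a 3-CNF $\psi_j$ over $Y\cup X_j$. Here $X_j$ consists of a fresh copy of $X$ and one fresh variable per gate of $h_j$, constrained to equal the value of that gate. This encoding preserves the number of models. For an assignment $y$ to $Y$, consider two statements:

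- (a) if $\varphi(y)$ has no model, then no $\psi_j(y)$ has a model;
- (b) if $\varphi(y)$ has a model, then some $\psi_j(y)$ has exactly one.

Statement (a) always holds. For fixed $y$, statement (b) fails with probability at most $(1-1/(8n))^t\le 2^{-|Y|-2}$. So, with probability at least $3/4$, it holds for all $y$ simultaneously.

*The instance.* Let $\eta$ be the union of the following strata, where the atoms $p'$, $z_j$ and $e$ are new:

- for each $p\in Y$, the set $\{\neg p,\neg p'\supset+p;\ \ \neg p,\neg p'\supset+p'\}$;
- for each $j\le t$, the set $\gamma(\psi_j,X_j,z_j)$;
- the set $\kappa$ of all rules $\neg z_j,\neg e\supset+e$ and $\neg z_j,e\supset-e$.

Bodies have at most four literals. No atom in a head of one stratum occurs in an earlier stratum, so accepted repairs are obtained stratum by stratum. Let $DB$ be any database containing no atom of $\eta$; for part 1, take $DB=\emptyset$.

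If all $z_j$ are true when $\kappa$ is reached, then Inertia accepts $\emptyset$ for $\kappa$. If some $z_j$ is false, then no subset of $\mathsf{head}(\kappa)$ is a weak repair.

Suppose that $\Phi$ is true, with witness $y$. By Choice, the first strata have accepted repairs that produce $y$. By (a) and Lemma 7(1), the next strata insert every $z_j$. Hence $\mathcal S(DB,\eta)\ne\emptyset$.

Suppose that $\Phi$ is false and that (b) holds for all $y$. Whichever assignment $y$ the first strata produce, some $\psi_j(y)$ has exactly one model. By Lemma 7(2), $z_j$ stays false, regardless of what $\mathcal S$ does in the other strata. Hence $\mathcal S(DB,\eta)=\emptyset$.

If $\mathcal S$ satisfies Monotonicity, take $t=1$, $\psi_1=\varphi$ and $X_1=X$, and use Lemma 7(3) in place of Lemma 7(2). This reduction is deterministic.

*Data complexity.* Treat the atoms above, except $e$, as constants. Let $DB$ contain:

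- $\mathit{Pair}(p,p')$ and $\mathit{Pair}(p',p)$, for $p\in Y$;
- $\mathit{In}(z_j,a)$, for $a\in X_j\cup\{z_j\}$;
- $\mathit{Cl}_\sigma(z_j,u_1,u_2,u_3)$, for each clause of $\psi_j$ with variables $u_1,u_2,u_3$ and signs $\sigma\in\{+,-\}^3$ (short clauses are padded by repetition).

The fixed constraints are
$$\begin{aligned}
\mathit{Pair}(u,v),\neg\mathit{Val}(u),\neg\mathit{Val}(v)&\supset+\mathit{Val}(u)\\
\mathit{Cl}_\sigma(g,u_1,u_2,u_3),\mathit{In}(g,a),\lambda_1,\lambda_2,\lambda_3,\neg\mathit{Val}(a)&\supset+\mathit{Val}(a)\qquad(\sigma\in\{+,-\}^3)\\
\mathit{In}(g,a),\mathit{Val}(g),\neg\mathit{Val}(a)&\supset+\mathit{Val}(a)\\
\mathit{In}(g,g),\neg\mathit{Val}(g),\neg e&\supset+e\\
\mathit{In}(g,g),\neg\mathit{Val}(g),e&\supset-e
\end{aligned}$$
where $\lambda_i$ is $\neg\mathit{Val}(u_i)$ if $\sigma_i=+$, and $\mathit{Val}(u_i)$ otherwise. Only $e$ and $\mathit{Val}$-atoms occur in heads. On databases that agree with $DB$ on all other atoms, the ground instances make the same recommendations as $\eta$, with each atom $a\neq e$ renamed to $\mathit{Val}(a)$. By Extensionality, the previous analysis applies.

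The consequence for NP follows from [7], as recalled in § 2. ∎

*Proof (Lemma 9).* Three cases are in Lemma 4. To omit Choice, accept $\emptyset$ if $DB\models\eta$, and nothing otherwise.

For the second claim, guess a weak repair $U$ and an order $\alpha_1<\dots<\alpha_n$. For each $i$, take the disjunction of the bodies of the rules with head $\alpha_i$. Fix all atoms other than those of $\alpha_{i+1},\dots,\alpha_n$ to their values in $\{\alpha_1,\dots,\alpha_{i-1}\}(DB)$. The order is a witness iff all the resulting formulas are valid. As $\mathsf{lit}(\alpha_i^D)$ has been evaluated, these are 2-DNFs, whose validity is decidable in polynomial time. ∎

*Proof (Lemma 10).* The postulates were verified in the proof of Lemma 4. To check $U$, test that it is a weak repair contained in the actions on the atoms of $\eta$, and compute the supports of all its subsets of size at most $k$.

Call $\alpha\in W\subseteq U$ *first in $W$* if $\alpha\in\mathsf{supp}(M)$ for every $M$ with $\alpha\in M\subseteq W$ and $|M|\le k$. Starting with $W=U$, remove first elements for as long as possible. If $W$ becomes empty, the order of removal shows that $U$ is $k$-ordered. Conversely, if $U$ is $k$-ordered, then every non-empty $W$ has a first element, namely its minimum, so the procedure cannot get stuck. ∎

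*Proof (Theorem 11).* Let $U_0$ be a rejected $k$-ordered weak repair for $\langle DB_0,\eta_0\rangle$, with witnessing order $\alpha_1<\dots<\alpha_N$. By Theorem 6(2) it is not ordered, so $N\ge k+1$. Fix a field $\mathbb F$ with $2^b\ge N$ elements, and distinct $\xi_1,\dots,\xi_N\in\mathbb F$.

*Copies and words.* Let $\ell\ge1$. For $i\le N$ and $u\in\mathbb F^\ell$, take a new atom $p_{i,u}$, and let $\alpha_{i,u}$ be the action on it with the same sign as $\alpha_i$. We call $i$ the *index* of this action. Let $P$ be the set of these $n=N2^{b\ell}$ atoms, and let $U$ be the set of these actions, ordered by index with ties broken arbitrarily. Let $DB$ consist of the $p_{i,u}$ for which $\alpha_i$ is a deletion, so that every action of $U$ changes $DB$.

A *word* is a tuple $w=(w_1,\dots,w_\ell)$ of polynomials over $\mathbb F$ of degree at most $k$. Write $w(\xi)=(w_1(\xi),\dots,w_\ell(\xi))$ and
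$$M_w=\{\alpha_{i,w(\xi_i)}\mid 1\le i\le N\}.$$
There are $(n/N)^{k+1}$ words. By interpolation, a set of more than $k$ actions is contained in $M_w$ for at most one $w$.

*Claim.* Let $\eta$ have atoms in $P$ and heads in $U$, so that $U$ is a weak repair for $\langle DB,\eta\rangle$. Suppose that there is a word $w$ such that every non-empty $M\subseteq M_w$ satisfies $\mathsf{supp}(M)\subseteq\{\min M\}$, and $\mathsf{supp}(M)=\emptyset$ if $|M|>k$. Then $U\notin\mathcal S(DB,\eta)$.

To see this, assume that $U$ is accepted, and put $D_1=(U\setminus M_w)(DB)$. Lemma 15(4) gives $M_w\in\mathcal S(D_1,\eta|M_w)$.

Choose a permutation $\pi$ of $\mathit{At}$ that sends the atom of each $\alpha_i$ to $p_{i,w(\xi_i)}$, and all other atoms of $\eta_0$ and $DB_0$ outside $P$. It maps $U_0$ onto $M_w$ and preserves the order. The database $D_2=D_1\cup(\pi(DB_0)\setminus P)$ agrees with $D_1$ on $P$, and with $\pi(DB_0)$ on the atoms of $\pi(\eta_0)$.

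By Lemma 15(2), $M_w\in\mathcal S(D_2,\eta|M_w)$. The subsets of $M_w$ have the same supports in this instance as in the hypothesis of the claim. Moreover, $M_w$ is a $k$-ordered weak repair for $\langle D_2,\pi(\eta_0)\rangle$ under the same order, so its subsets have supports at least as large there. Lemma 15(3) gives $M_w\in\mathcal S(D_2,\pi(\eta_0))$, and Lemma 15(2) gives $\pi(U_0)\in\mathcal S(\pi(DB_0),\pi(\eta_0))$. Thus $U_0$ is accepted, a contradiction that proves the claim.

*Part 1.* Let $\chi$ be the set of rules from the proof of Theorem 6(2), built from the order on $U$. It recommends exactly $\min M$ in $(U\setminus M)(DB)$, and $U$ is accepted for it.

For a word $w$, let $\chi_w$ make the same recommendations, except that it recommends nothing when $M\subseteq M_w$ and $|M|>k$. It can be written with one rule for each other non-empty $M$, whose body describes $(U\setminus M)(DB)$ completely on $P$. By the claim, $U$ is rejected for $\chi_w$.

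An accepting computation on $\chi$ must therefore contain, for every $w$, a query that distinguishes $\chi$ from $\chi_w$. No query does this for two different words. The computation thus makes at least $(n/N)^{k+1}$ queries.

*Part 2.* Let $\psi$ be a 3-CNF with $m$ variables, and put $\ell=\lceil m/(b(k+1))\rceil$. After adding dummy variables, split the variables into $\ell$ blocks of $b(k+1)$ each. Read the $j$-th block as the coefficients of $w_j$. This identifies assignments with words, and each clause depends on at most three components of a word.

Let $c=3\binom N{k+1}$. A *table* is a triple $(I,J,\tau)$, where $\emptyset\ne I\subseteq\{1,\dots,N\}$, $J\subseteq\{1,\dots,\ell\}$, $|J|\le c$ and $\tau:I\to\mathbb F^J$. An action $\alpha_{i,u}$ *fits* the table if $i\in I$ and $u|_J=\tau(i)$.

Each $Q\subseteq I$ with $|Q|=k+1$ determines polynomials $(w_j)_{j\in J}$ of degree at most $k$, through the equations $w_j(\xi_i)=\tau(i)_j$ for $i\in Q$. The table is *refuting* if, for every such $Q$, these polynomials falsify a clause whose variables all lie in the blocks of $J$. This condition is vacuous if $|I|\le k$.

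Let $\eta_\psi$ contain two kinds of rules.

- (i) For any two distinct actions $\alpha,\alpha'\in U$ with the same index, and any $\beta\in U$, the rule
$$\mathsf{lit}(\alpha^D),\mathsf{lit}(\alpha'^D),\mathsf{lit}(\beta^D)\supset\beta.$$
- (ii) For every refuting table $(I,J,\tau)$, and every action $\alpha$ of index $\min I$ that fits it, the rule with head $\alpha$ and body
$$\{\mathsf{lit}(\alpha^D)\}\cup\{\mathsf{lit}(\beta)\mid\beta\in U\text{ does not fit the table}\}.$$

The body of a rule of kind (ii) holds in $(U\setminus M)(DB)$ iff $\alpha\in M$ and every action of $M$ fits the table.

Suppose that $\psi$ is unsatisfiable, and let $\emptyset\ne M\subseteq U$. If two actions of $M$ share an index, then the rules (i) give $\mathsf{supp}(M)=M$. Otherwise $M=\{\alpha_{i,u_i}\mid i\in I\}$ for some $I$. Each $(k+1)$-subset $Q$ of $I$ determines a word $w$ with $w(\xi_i)=u_i$ for $i\in Q$, and this word falsifies some clause. Choose one such clause for each $Q$. Let $J$ collect the blocks of the chosen clauses, and put $\tau(i)=u_i|_J$. Then $|J|\le c$, the table $(I,J,\tau)$ is refuting, and every action of $M$ fits it. So $\min M\in\mathsf{supp}(M)$ in both cases. Thus $U$ is ordered, and it is accepted by Theorem 6(2).

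Suppose instead that the word $w$ satisfies $\psi$, and let $\emptyset\ne M\subseteq M_w$. No rule (i) applies in $(U\setminus M)(DB)$. If a rule (ii) applies, then all indices of $M$ lie in $I$, and its head is an action of $M$ with index $\min I$. That head is $\min M$. If moreover $|M|>k$, take $Q$ to be $k+1$ of the indices of $M$. Interpolation on $Q$ returns the components $(w_j)_{j\in J}$ of $w$. These falsify no clause, which contradicts the table being refuting. The claim therefore applies, and $U$ is rejected.

Hence $U\in\mathcal S(DB,\eta_\psi)$ iff $\psi$ is unsatisfiable.

Since $N$, $b$ and $c$ are constants, there are $m^{O(1)}$ tables, and each can be tested in time $m^{O(1)}$. There are at most $n^3$ rules (i). There are $n\,m^{O(1)}$ rules (ii), each with at most $n$ literals. As $n\le N2^b\,2^{m/(k+1)}$, the instance can be built in time $2^{3m/(k+1)}m^{O(1)}$. Running the deterministic or non-deterministic checking algorithm on it gives the stated bound. ∎

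*Proof (Corollary 12).* Let $\delta$ be the constant in ETH, and put $k=\lceil3d/\delta\rceil$. Then $3d/(k+1)<\delta$. If $\mathcal S$ rejected a $k$-ordered weak repair, Theorem 11(2) would contradict ETH. ∎

*Proof (Theorem 14).* Let $\psi$ be a 3-CNF over $X$, let $z$ and $o$ be new atoms, and put $A=X\cup\{z\}$. The program $P_\psi$ consists of $o\leftarrow\mathit{not}\ z$ and, for each $a\in A$, the rules
$$a\leftarrow\overline C\quad(C\in\psi),\qquad a\leftarrow z,\qquad a\leftarrow a,$$
where negative literals are read as default negation. Consider an interpretation whose part in $A$ is $Z$. If $z\notin Z$ and $Z\models\psi$, then the atoms of $A$ that the program derives are those of $Z$. Otherwise it derives all of $A$.

If $\psi$ has no model, then $P_\psi$ has the same operator as the stratified program consisting of the facts $A$ and $o\leftarrow\mathit{not}\ z$. So $P_\psi\Vdash z$ and $P_\psi\nVdash o$.

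If $\psi$ has exactly one model $X^*$, then $P_\psi$ has the same operator as the stratified program
$$a\leftarrow{},\qquad q\leftarrow\mathit{not}\ a,\qquad q\leftarrow q',\qquad o\leftarrow\mathit{not}\ z\qquad(a\in X^*;\ q,q'\in A\setminus X^*).$$
Its perfect model is $X^*\cup\{o\}$. So $P_\psi\nVdash z$ and $P_\psi\Vdash o$.

Given a 3-CNF $\varphi$, sample $\psi_1,\dots,\psi_t$ as in the proof of Theorem 8, with $Y=\emptyset$. Consider the two conditions "$P_{\psi_j}\Vdash z$ for all $j$" and "$P_{\psi_j}\nVdash o$ for all $j$". Both hold if $\varphi$ is unsatisfiable, and both fail with probability at least $3/4$ otherwise.

If $\Vdash$ is in P, testing the first condition puts satisfiability in RP. If $\Vdash$ is in NP, then so is the first condition; if $\Vdash$ is in coNP, then the second condition is in NP. In either case unsatisfiability has a randomized reduction to a problem in NP, and the polynomial hierarchy collapses [7]. ∎
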